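\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Linear Convergence for Distributed\\
Stochastic Gradient Tracking with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Lei, Yi, Chen and Hong that stochastic
gradient tracking with geometrically growing batches converges linearly in mean
on smooth strongly convex problems. We show that, after a linear change of
variables and up to noise, one iteration is a symmetric matrix followed by an
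exchange of two blocks. The matrix is monotone in the Hessian, so the textbook
argument for gradient descent applies and the rate is read off a $2\times2$
matrix. A single scalar recursion thus replaces the usual system of coupled
error inequalities. The proof covers every weight matrix and steplength allowed
in the original theorem, and it gives the best possible contraction factor.
Two corrections to the printed statement are made, and examples show that both
are necessary.
\end{abstract}

\section{Introduction}

Gradient tracking \cite{qu,nedic} lets a network of agents minimize the average
of their costs exactly with a constant steplength. When gradients can only be
sampled, a fixed batch-size leaves a residual error \cite{pu}. Lei, Yi, Chen and
Hong \cite[Theorem 1]{lei} removed this error by letting the batch-size grow
geometrically, a remedy also used in centralized optimization
\cite[Section 5.2]{bottou}, and obtained linear convergence in mean.

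Our aim is to prove their theorem in the way one proves that gradient descent is
a contraction. The contributions are the following.
\begin{itemize}
\item We exhibit an explicit linear function of the iterates whose norm
contracts at every step, up to noise. The only result quoted from convex
analysis is the standard co-coercivity inequality.
\item We deduce the theorem of \cite{lei} with two corrections, since the printed
inequality is false: it needs a constant prefactor, and one entry of its matrix
$J(\alpha)$ is misprinted. Linear convergence is proved under the steplength
condition given by either the printed or the corrected matrix.
\item With no further estimates, the same proof gives the exact worst-case rate
for each network and steplength, and the exact range of convergent steplengths.
\end{itemize}

{\it Literature review on convergence proofs for gradient tracking}.
The proof in \cite{lei} follows the method of Qu and Li \cite{qu}. It bounds the
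optimality, consensus and tracking errors in terms of one another, using
auxiliary bounds on the displacement and on the mean tracker, and then studies a
nonsymmetric $3\times3$ matrix by eigenvalue perturbation. Later stochastic
analyses also couple an average error to a disagreement error, over blocks of
iterations \cite{koloskova} or through a one-step Lyapunov function
\cite{alghunaim26}. The shortest earlier proofs that we know are the primal-dual
contraction arguments of \cite{alghunaim,xu}, for exact gradients. Their spectral
hypotheses exclude weight matrices with negative eigenvalues, which \cite{lei}
allows.

The closest result is due to Tian, Chai and Xu \cite{tian}, who found the exact
worst-case rate of deterministic gradient tracking at the optimal steplength.
They use transfer functions, Routh's criterion, a loop transformation, an
$H_\infty$ norm computation and the small gain theorem. Like them, we work with
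differences of successive iterates in an eigenbasis of the weight matrix, and
our rate is the one implicit in their stability conditions for quadratic costs.
The closest method is that of Larsson and Michelusi \cite{larsson}, who apply a
mean Hessian to decentralized gradient descent, where the iteration matrix is
symmetric from the start. Symmetry up to a signature matrix is a classical idea
in the theory of reciprocal systems \cite{willems}. What we have not seen before
is the change of variables \eqref{zeta}, which gives gradient tracking this
symmetry and makes both the coupled inequalities and the frequency-domain tools
unnecessary.

Section II recalls the setting, and Section III derives the rate and the
complexity bounds from one lemma, proved in the Appendix. Section IV contains the
examples, which the proofs do not use, and Section V concludes.

{\em Notations}. We write $\|\cdot\|$ for the Euclidean and spectral norms,
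$\rho(\cdot)$ for the spectral radius, and $\preceq$ for the positive
semidefinite order. The average of a stacked vector
$u=(u_1,\dots,u_n)\in\Real^{nd}$ is $\bar u=\frac1n\sum_i u_i$, so that
$\sqrt n\|\bar u\|\le\|u\|$. An $n\times n$ matrix $M$ acts on stacked vectors as
$M\otimes I_d$.

\section{Problem Statement and Algorithm}

This section fixes the problem, the assumptions and the algorithm of \cite{lei}.

\subsection{Problem Formulation}

Each of $n\ge2$ agents on a connected undirected graph holds a cost
$f_i(x)=\E[h_i(x,\xi_i)]$ on $\Real^d$. Together they seek the minimizer $x^*$ of
$F\triangleq\frac1n\sum_{i=1}^n f_i$.

\begin{assumption}\label{a1}
The weight matrix $A=[a_{ij}]$ of the graph is symmetric and doubly stochastic,
and $\sigma_A\triangleq\|A-\one\one^T/n\|<1$.
\end{assumption}

The bound $\sigma_A<1$ is used throughout \cite{lei}, and is also forced by the
steplength hypothesis there. We list the eigenvalues of $A$ as
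$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.

\begin{assumption}\label{a2}
Every $f_i$ is $\eta$-strongly convex with $L$-Lipschitz gradient,
$0<\eta\le L$.
\end{assumption}

\begin{assumption}\label{a3}
For some $\nu>0$ and all $i$ and $x$, we have
$\E[\nabla h_i(x,\xi_i)]=\nabla f_i(x)$ and
$\E\|\nabla h_i(x,\xi_i)-\nabla f_i(x)\|^2\le\nu^2$.
\end{assumption}

\subsection{Stochastic Gradient Tracking with Variance Reduction}

At time $k$, agent $i$ draws $N(k)$ fresh independent samples and forms
\[
g_i(k)=\frac1{N(k)}\sum_{p=1}^{N(k)}\nabla h_i(x_i(k),\xi_i^p(k)).
\]
Given a steplength $\alpha>0$, an arbitrary $x(0)$ and $y(0)=g(0)$, the stacked
iterates obey
\begin{equation}\label{alg}
x(k+1)=Ax(k)-\alpha y(k),\qquad y(k+1)=Ay(k)+g(k+1)-g(k).
\end{equation}
Put $f(x)\triangleq\sum_i f_i(x_i)$ for $x\in\Real^{nd}$. The gradient noise and
the error vector of \cite{lei} are
\[
w(k)\triangleq g(k)-\nabla f(x(k)),\qquad
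z(k)\triangleq\begin{pmatrix}
\|\bar x(k)-x^*\|\\
\|x(k)-\one\otimes\bar x(k)\|\\
\|y(k)-\one\otimes\bar y(k)\|
\end{pmatrix}.
\]

\section{Convergence Analysis}

We first state the contraction, and then deduce the rate and the complexity
bounds.

\subsection{Preliminary Lemma}

Let $B\triangleq I-A$ and $R\triangleq(I+\frac4{\alpha L}B)^{1/4}\succeq I$. The
new variables are
\begin{equation}\label{zeta}
v(k)\triangleq y(k)+\frac2\alpha Bx(k),\qquad
\zeta(k)\triangleq\begin{pmatrix}Ry(k)\\R^{-1}v(k)\end{pmatrix}.
\end{equation}
The vector $v$ is chosen so that the gradient increment enters $y$ and $v$ in the
same way, while $x$ moves along $y+v$. This is the source of the symmetry. The
contraction factor will be
\begin{equation}\label{rate}
r\triangleq\max\{1-\alpha\eta,\ r_{\lambda_2},\dots,r_{\lambda_n}\},\qquad
r_\lambda\triangleq\Big|\lambda-\frac{\alpha L}2\Big|
+\sqrt{\frac{\alpha^2L^2}4+\alpha L(1-\lambda)}.
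\end{equation}
Finally, let $G\triangleq(R^{-1}\ \ R)$ and $\gamma\triangleq\|G\|\ge1$.

\begin{lemma}\label{lem}
Under Assumptions \ref{a1} and \ref{a2}, for all $\alpha>0$ and $k\ge0$,
\begin{equation}\label{contract}
\|\zeta(k+1)\|\le r\|\zeta(k)\|+\gamma\|w(k+1)-w(k)\|.
\end{equation}
Moreover, $\zeta$ and $z$ are comparable up to noise:
\begin{equation}\label{compare}
\E\|\zeta(k)\|\le c_1\|\E z(k)\|+\gamma\,\E\|w(k)\|,\qquad
\|z(k)\|\le c_2\big(\|\zeta(k)\|+\|w(k)\|\big),
\end{equation}
where $c_1\triangleq\gamma(1+L+\sqrt nL)+\frac4\alpha$ and
$c_2\triangleq1+\frac1\eta+(1+\frac L\eta)\frac{\alpha\gamma}{2(1-\sigma_A)}$.
\end{lemma}

\subsection{Linear Convergence Rate}

The steplength condition and the rate in \cite{lei} are expressed through the
matrix
\[
J_\mu\triangleq\begin{pmatrix}
1-\alpha\mu&\alpha L/\sqrt n&0\\
0&\sigma_A&\alpha\\
\alpha\sqrt nL^2&L\|B\|+\alpha L^2&\sigma_A+\alpha L
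\end{pmatrix}.
\]
It is printed there with $\mu=L$, whereas the appendix of \cite{lei} derives it
with $\mu=\eta$. We treat both.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and run \eqref{alg} with $\alpha>0$ and
$N(k)=\lceil q^{-2k}\rceil$, where $q\in(0,1)$. Put
$C\triangleq\nu\sqrt{\alpha^2+n(1+q+\alpha L)^2}$ and $K\triangleq3c_1c_2$. Then,
for every $\theta\in[r,1)$ with $\theta\ne q$ and every $k\ge0$,
\begin{equation}\label{bound}
\E\|z(k)\|\le K\Big(\theta^k\|\E z(0)\|
+\frac{C}{|q-\theta|}\max\{q,\theta\}^k\Big).
\end{equation}
If $\rho(J_\eta)<1$, then $\rho(J_\eta)$ lies in $[r,1)$ and can serve as
$\theta$. If $\rho(J_L)<1$, the same is true of
$\max\{\rho(J_L),1-\alpha\eta\}$.
\end{theorem}

\noindent{\bf Proof.}
Given the past, $w_i(k)$ is the mean of $N(k)$ independent centered vectors with
second moments at most $\nu^2$. Hence $\E\|w(k)\|^2\le n\nu^2/N(k)$, and so
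$\E\|w(k)\|\le\sqrt n\,\nu q^k$. Both $\E\|w(k)\|$ and $\E\|w(k+1)-w(k)\|$ are
therefore at most $Cq^k$. Write $D_k=C\max\{q,\theta\}^k/|q-\theta|$. Taking
expectations in \eqref{contract} and iterating gives
\[
\E\|\zeta(k)\|\le\theta^k\,\E\|\zeta(0)\|+\gamma C\,\frac{q^k-\theta^k}{q-\theta}
\le\theta^k\,\E\|\zeta(0)\|+\gamma D_k.
\]
Since $C\theta^k\le D_k$ and $Cq^k\le D_k$, \eqref{compare} turns this into
\[
\E\|z(k)\|\le c_2\big(c_1\theta^k\|\E z(0)\|+(2\gamma+1)D_k\big).
\]
This proves \eqref{bound}, because $1\le\gamma\le c_1$.

To compare $r$ with $\rho(J_\mu)$, put $a=\alpha L$ and expand along the first
row:
\begin{equation}\label{det}
\det(tI-J_\mu)=(t-1+\alpha\mu)
\Big[\big(t-\sigma_A-\tfrac a2\big)^2-\tfrac54a^2-a\|B\|\Big]-a^3.
\end{equation}
This monic cubic is negative at $t=1-\alpha\mu$ and at
$t_0=\sigma_A+\frac a2+(\frac54a^2+a\|B\|)^{1/2}$, so $\rho(J_\mu)$ exceeds both
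numbers. Term by term, $t_0\ge r_{\lambda_i}$ for all $i\ge2$. Thus
$r\le\rho(J_\eta)$ and $r\le\max\{\rho(J_L),1-\alpha\eta\}$.
\hfill$\Box$

\begin{remark}
For $\theta=\rho(J_\eta)$, the cases $q>\theta$ and $q<\theta$ of \eqref{bound}
are the two inequalities of \cite[Theorem 1]{lei}, with the same $C$, multiplied
by $K$. This factor depends only on $\alpha,\eta,L$ and $A$. It is missing in
\cite{lei} because the proof there bounds $\|J(\alpha)\|$ by $\rho(J(\alpha))$.
Section IV shows that neither $K$ nor the term $1-\alpha\eta$ can be dropped.
The additional hypothesis $\alpha\le2/(\eta+L)$ of \cite{lei} is not needed.
\end{remark}

\begin{remark}\label{range}
The admissible steplengths are explicit. For $|\lambda|<1$, the number
$r_\lambda$ is the largest modulus of a root of
$P_\lambda(t)=(t-\lambda)^2+\alpha L(t-1)$, a polynomial that also appears in
\cite{tian}. As $P_\lambda(\lambda)<0<P_\lambda(1)$, we have $r_\lambda<1$
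exactly when $P_\lambda(-1)>0$. Hence $r<1$ if and only if
$\alpha<(1+\lambda_n)^2/(2L)$.
\end{remark}

\subsection{Complexity Analysis}

The complexity orders of \cite[Theorem 2]{lei} follow by the counting used there.

\begin{theorem}
In the setting of Theorem \ref{main}, let $\beta=\max\{q,\theta\}$,
$M=K(\|\E z(0)\|+C/|q-\theta|)$ and $0<\epsilon<M$. Then $\E\|z(k)\|\le\epsilon$
for all $k\ge T\triangleq\lceil\ln(M/\epsilon)/\ln(1/\beta)\rceil$. Up to time
$T$, each agent receives $2T$ vectors from each neighbor and samples at most
\[
\frac{2}{q^2(1-q^2)}\Big(\frac M\epsilon\Big)^{2\ln q/\ln\beta}
\]
gradients, which is $\mathcal O(1/\epsilon^2)$ when $q>\theta$.
\end{theorem}

\noindent{\bf Proof.}
By \eqref{bound}, $\E\|z(k)\|\le M\beta^k$. An iteration uses two vectors from
each neighbor. Finally, $\sum_{k=0}^TN(k)\le2q^{-2T}/(1-q^2)$ and
$T\le1+\ln(M/\epsilon)/\ln(1/\beta)$.
\hfill$\Box$

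\section{Examples}

The three examples use exact gradients, so Assumption \ref{a3} holds for every
$\nu>0$ and $C$ may be taken arbitrarily small.

{\em A prefactor is necessary.}
Take $n=3$, $d=1$ and $A=(\one\one^T-I)/2$. Let $b=(1,-1,0)^T$,
$f_i(x)=\frac L2(x-b_i)^2$, $\eta=L$ and $x(0)=b$. Then $x^*=0$, $y(0)=0$,
$x(1)=-b/2$ and $y(1)=-\frac32Lb$. For every $\alpha$ this gives
$\|z(1)\|\ge\frac32L\|z(0)\|$. So \eqref{bound} fails with $K=1$ already for
$L=1$, and no absolute constant can replace $K$.

{\em The rate $\rho(J_L)$ is not valid in general.}
Let $d=2$, $\eta<L$ and $f_i(s,t)=\frac12(\eta s^2+Lt^2)$, and start every agent
at $(1,0)$. Then $\|z(k)\|=|1-\alpha\eta|^k$. As $\alpha\to0$, the eigenvalues of
$J_\mu$ tend to $1,\sigma_A,\sigma_A$, and \eqref{det} gives
$\rho(J_\mu)=1-\alpha\mu+\mathcal O(\alpha^3)$. Small steplengths therefore
satisfy both spectral conditions in Theorem \ref{main}, and also
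$\rho(J_L)<1-\alpha\eta$. For such $\alpha$ and for $q<1-\alpha\eta$, the bound
\eqref{bound} with $\theta=\rho(J_L)$ fails whatever the prefactor.

{\em The rate $r$ is attained.}
Keep these costs and start agent $i$ at $(0,\phi_i)$, where $\phi$ is an
eigenvector of $A$ with eigenvalue $\lambda\ne1$. Eliminating $y$ from
\eqref{alg} shows that $x(k)=s_kx(0)$, where $s_k$ obeys the linear recurrence
with characteristic polynomial $P_\lambda$, with $s_0=1$ and
$s_1=\lambda-\alpha L$. Both roots contribute, since
$P_\lambda(s_1)=\alpha L(\lambda-1)\ne0$. Hence
$\limsup_k\|z(k)\|^{1/k}\ge r_\lambda$. Together with the previous example, this
shows that the rate \eqref{rate} and the range in Remark \ref{range} cannot be
improved for any $A$.

\section{Conclusions}

In the variables \eqref{zeta}, gradient tracking contracts for the same reason as
gradient descent: its step is governed by a symmetric matrix that lies between
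those of two quadratic costs. Linear convergence under growing batches then
follows by summing a geometric series. We have not tried to optimize the
prefactor $K$. The argument relies on $A$ being fixed and symmetric, as in
\cite{lei}, and we do not know an analogue for directed or time-varying graphs.

\section*{Appendix: Proof of Lemma \ref{lem}}

We drop the time index and mark time $k+1$ by a superscript $+$.

{\em Step 1: The iteration is symmetric up to an exchange of blocks.}
By \eqref{alg} and \eqref{zeta},
\begin{equation}\label{three}
v^+=Av-2By+(g^+-g),\qquad y^+=Ay+(g^+-g),\qquad
x^+-x=-\tfrac\alpha2(y+v)=-\tfrac\alpha2G\zeta.
\end{equation}
Let $\delta=x^+-x$ and $p=\nabla f(x^+)-\nabla f(x)$. Since $f$ is
$\eta$-strongly convex with $L$-Lipschitz gradient, co-coercivity
\cite[Theorem 2.1.12]{nesterov} states that
$(p-\eta\delta)^T(p-L\delta)\le0$. For $e=p-\eta\delta$, this reads
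$\|e\|^2\le(L-\eta)e^T\delta$. As in \cite{larsson}, set
$H=\eta I+ee^T/(e^T\delta)$, or $H=\eta I$ if $e=0$. Then $H$ is symmetric,
$p=H\delta$ and $\eta I\preceq H\preceq LI$.

Substitute $g^+-g=-\frac\alpha2HG\zeta+w^+-w$ into \eqref{three}. Since $A$, $B$
and $R$ commute,
\begin{equation}\label{sym}
\begin{pmatrix}R^{-1}v^+\\Ry^+\end{pmatrix}=S(H)\zeta+G^T(w^+-w),\qquad
S(H)\triangleq\begin{pmatrix}-2BR^{-2}&A\\A&0\end{pmatrix}-\frac\alpha2G^THG.
\end{equation}
The left side is $\zeta^+$ with its blocks exchanged, so its norm is
$\|\zeta^+\|$. The matrix $S(H)$ is symmetric, and
\[
S(LI)\preceq S(H)\preceq S(\eta I).
\]

{\em Step 2: The two extreme matrices.}
Let $\mathcal U$ be the space of pairs of stacked vectors with equal averages.
The matrices $A$ and $R^{\pm1}$ preserve averages, and $B$ sends them to zero.
Hence $\zeta\in\mathcal U$ and $S(H)\mathcal U\subseteq\mathcal U$. So
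\eqref{contract} follows from \eqref{sym} once we show that
$S(\eta I)\preceq rI$ and $S(LI)\succeq-rI$ on $\mathcal U$.

In an orthonormal eigenbasis of $A$, and for a scalar $h>0$, the matrix $S(hI)$
splits into the blocks
\[
\begin{pmatrix}-2(1-\lambda)/\tau&\lambda\\\lambda&0\end{pmatrix}
-\frac{\alpha h}2\begin{pmatrix}1/\tau&1\\1&\tau\end{pmatrix},\qquad
\tau=\sqrt{1+\frac{4(1-\lambda)}{\alpha L}}.
\]
For each eigenvalue $\lambda\ne1$, \eqref{rate} gives
$r\ge|\lambda-\frac{\alpha L}2|+\frac{\alpha L}2\ge\max\{|\lambda|,\alpha L-1\}$.
\begin{itemize}
\item Let $\lambda=1$. Then $\tau=1$, and only the direction $(1,1)$ lies in
$\mathcal U$. Its eigenvalue $1-\alpha h$ belongs to $[-r,r]$ for $h=\eta$ and
$h=L$.
\item Let $\lambda\ne1$. The block is at most
$\left(\begin{smallmatrix}0&\lambda\\\lambda&0\end{smallmatrix}\right)
\preceq|\lambda|I\preceq rI$. For $h=L$, the choice of $\tau$ makes both diagonal
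entries equal to $-\alpha L\tau/2$. The least eigenvalue is then
$-\alpha L\tau/2-|\lambda-\alpha L/2|=-r_\lambda\ge-r$.
\end{itemize}
This proves \eqref{contract}.

{\em Step 3: Return to $z=(z_1,z_2,z_3)^T$.}
Averaging \eqref{alg} and using $y(0)=g(0)$ gives $\bar y=\bar g$ at all times.
Assumptions \ref{a1} and \ref{a2} therefore yield
\[
\sqrt n\|\bar y-\nabla F(\bar x)\|\le Lz_2+\|w\|,\quad
\eta z_1\le\|\nabla F(\bar x)\|\le Lz_1,\quad
(1-\sigma_A)z_2\le\|Bx\|\le2z_2.
\]
By \eqref{zeta} and $\|y\|\le\sqrt n\|\bar y\|+z_3$,
\[
\|\zeta\|\le\gamma\|y\|+\tfrac2\alpha\|Bx\|
\le\gamma\big(\sqrt nLz_1+Lz_2+z_3+\|w\|\big)+\tfrac4\alpha z_2.
\]
Taking expectations gives the first half of \eqref{compare}. Conversely,
$\frac2\alpha\|Bx\|=\|v-y\|\le\gamma\|\zeta\|$, so
\[
z_3\le\|y\|\le\|\zeta\|,\qquad
z_2\le\frac{\alpha\gamma}{2(1-\sigma_A)}\|\zeta\|,\qquad
z_1\le\frac{\|\zeta\|+Lz_2+\|w\|}\eta.
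\]
Since $\|z\|\le z_1+z_2+z_3$, the second half follows.
\hfill$\Box$

\end{document}
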